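\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Kt}{\widetilde{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{On the Convergence of Iteratively Pre-conditioned\\ Gradient-descent: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the minimization of a sum of convex costs, held by agents that communicate through a server. For this problem, Chakrabarti, Gupta and Chopra introduced the Iteratively Pre-conditioned Gradient-descent (IPG) method, together with a theorem on its local {\em linear} convergence. Their proof sums the errors of all past iterations and offsets the sum by a time-varying bound on the step-size. We give a one-page proof that involves no such sum: after two iterations, the errors of the estimate and of the pre-conditioner lie in a fixed rectangle, which they never leave. The proof keeps the original condition on the initialization, yields a slightly better rate, and needs the time-varying bound only at the first two iterations. It also covers step-sizes that decrease, for which the original argument has a gap. The companion result on {\em superlinear} convergence follows in a few lines.
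\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider $m$ agents that work synchronously with one server. Agent $i$ holds a {\em local cost} $f^i : \R^d \to \R$, determined by data that it keeps to itself. The task is to find a minimizer of the {\em aggregate cost} $f = \sum_{i=1}^m f^i$, that is, a point
\begin{align}
    x^* \in X^* = \arg\min_{x \in \R^d} f(x). \label{eqn:opt}
\end{align}

The IPG method solves~\eqref{eqn:opt} by multiplying the gradient by a matrix, which it steers towards the inverse of the regularized Hessian with one Richardson step per iteration. Chakrabarti, Gupta and Chopra proposed the method for quadratic costs in~\cite{cgc20} and extended it to convex costs in~\cite{cgc21}. The main result of the latter paper, \cite[Theorem~1]{cgc21}, asserts local linear convergence. Chakrabarti and Chopra later restated this result, along with an inequality from its proof, as the basis for their analysis of a nonlinear observer~\cite[Lemma~2]{cc24}. We know of no proof of the theorem other than the original one.

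That proof follows the pattern of the {\em bounded deterioration} analysis of quasi-Newton methods by Broyden, Dennis and Mor\'e~\cite{bdm73}. It introduces a contraction factor $\rho$ that is uniform over the trajectory, unrolls the recursion for the pre-conditioner back to the first iteration, and evaluates the resulting geometric sum inside an induction over the whole history. A step-size condition at every iteration is then used to cancel this sum.

We start from the same two error identities as~\cite{cgc21}, but we test the error of the pre-conditioner only on vectors that satisfy two bounds obeyed by the normalized gradients. In this norm, the new error of the pre-conditioner is at most a {\em weighted average} of its old error and a multiple of the current estimation error. An average cannot exceed both of its terms, so nothing accumulates and nothing needs to be summed. The general idea of adapting a matrix norm to the Hessian at the solution is classical~\cite{bdm73}. Our contribution is the particular norm and the invariance argument that it permits.

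\subsection{Summary of our contributions}
\label{sub:contri}

\begin{itemize}
    \item We give a short, self-contained proof of~\cite[Theorem~1]{cgc21}. It dispenses with the factor $\rho$ and its lemma, the unrolled recursion, the geometric sum, and the induction over the history. It uses only Taylor's formula and elementary bounds for symmetric matrices. See Appendix~\ref{prf:thm1}.

    \item The same proof gives more than the original statement; see Theorems~\ref{thm:conv} and~\ref{thm:superlinear} in Section~\ref{sub:conv}.
    \begin{itemize}
        \item[-] It applies to every admissible sequence of step-sizes. The unrolling in~\cite{cgc21} is justified for non-decreasing sequences, a restriction that the theorem there does not make.
        \item[-] It admits a constant step-size for any condition number. The hypotheses in~\cite{cgc21} can hold only if the Hessian at $x^*$ has condition number less than $e$.
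    \end{itemize}
    These two comparisons are explained in Appendix~\ref{prf:comp}, on which the proofs do not depend.
\end{itemize}

\section{The algorithm: Iteratively Pre-conditioned Gradient-descent (IPG)}
\label{sec:algo}

We recall the algorithm of~\cite{cgc21} in matrix form. Its state at iteration $t \in \{0,1,\ldots\}$ consists of an estimate $x(t) \in \R^d$ and a pre-conditioner $K(t) \in \R^{d \times d}$, which need not be symmetric.

\medskip\noindent
{\bf Initialization:} The server fixes $x(0)$, $K(0)$, and non-negative scalars $\delta$, $\beta$ and $\alpha(t)$, $t \geq 0$. The agents are told $\beta$.

\subsection{Steps in each iteration $t$}
\label{sub:steps}

\begin{itemize}
    \item {\em Step 1:} The agents receive $x(t)$ and $K(t)$.
    \item {\em Step 2:} Agent $i$ evaluates $\nabla f^i(x(t))$ and $R^i(t) = \big(\nabla^2 f^i(x(t)) + \frac{\beta}{m} I\big) K(t) - \frac{1}{m} I$.
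    \item {\em Step 3:} Both quantities are returned to the server.
    \item {\em Step 4:} The server adds them over the agents and sets
    \begin{align}
        x(t+1) &= x(t) - \delta K(t) \nabla f(x(t)), \label{eqn:x_update} \\
        K(t+1) &= K(t) - \alpha(t) \Big( \big(\nabla^2 f(x(t)) + \beta I\big) K(t) - I \Big). \label{eqn:k_update}
    \end{align}
\end{itemize}

\subsection{Convergence guarantee}
\label{sub:conv}

We work in the setting of~\cite{cgc21}. Throughout, $\norm{\cdot}$ is the Euclidean norm or the matrix norm that it induces.

\begin{assumption} \label{assump_1}
The set $X^*$ is non-empty.
\end{assumption}

\begin{assumption} \label{assump_2}
There is a convex domain $\D \supseteq X^*$ on which every $f^i$ is convex and of class $C^2$.
\end{assumption}

\begin{assumption} \label{assump_3}
For all $x,y \in \D$, we have $\norm{\nabla^2 f(x) - \nabla^2 f(y)} \leq \gamma \norm{x-y}$.
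\end{assumption}

\begin{assumption} \label{assump_4}
The matrix $\nabla^2 f(x^*)$ is invertible for $x^* \in X^*$.
\end{assumption}

As in~\cite{cgc21}, $l$ denotes a Lipschitz constant of $\nabla f$ on $\D$. The estimates $x(t)$ are understood to lie in $\D$, since the algorithm need not be defined elsewhere. This convention is tacit in~\cite{cgc21}. It holds automatically when $\D$ contains the closed ball of radius $\norm{x(0)-x^*}$ about $x^*$, because our bound on $x(t+1)$ uses only $x(0),\ldots,x(t) \in \D$.

\medskip\noindent
{\bf Notation:}
\begin{itemize}
    \item We abbreviate $H(t) = \nabla^2 f(x(t))$ and $H^* = \nabla^2 f(x^*)$. Then $H(t)$ is positive semi-definite and $H^*$ is positive definite.
    \item The extreme eigenvalues of a symmetric matrix are written $\lambda_{\min}[\cdot]$ and $\lambda_{\max}[\cdot]$.
    \item For $\beta \geq 0$, we put $K^* = (H^* + \beta I)^{-1}$ and $\eta = \norm{K^*} = 1/(\lambda_{\min}[H^*] + \beta)$.
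\end{itemize}

The main result is the following. Its proof is in Appendix~\ref{prf:thm1}.

\begin{theorem} \label{thm:conv}
Under Assumptions~\ref{assump_1}--\ref{assump_4}, run the IPG algorithm with $\beta \geq 0$ and $\delta = 1$. Suppose that, for some $\mu > 1$,
\begin{align}
    \frac{\eta\gamma}{2} \norm{x(0) - x^*} + l \norm{K(0) - K^*} + \eta\beta \leq \frac{1}{2\mu}, \label{eqn:init}
\end{align}
and that the step-sizes satisfy
\begin{align}
    \alpha(0) \leq \frac{1}{2l}, \qquad \alpha(1) \leq \frac{\mu}{2l}, \qquad \alpha(t) \big(\lambda_{\max}[H(t)] + \beta\big) \leq 1 \quad \text{for all } t \geq 0. \label{eqn:alpha}
\end{align}
Then
\begin{align}
    \norm{x(t+1) - x^*} \leq \frac{15}{16\mu} \norm{x(t) - x^*} \quad \text{for all } t \geq 0. \label{eqn:linear}
\end{align}
\end{theorem}

Theorem~\ref{thm:conv} contains~\cite[Theorem~1]{cgc21}. That theorem asserts the rate $1/\mu$ for $\beta > 0$, under the same condition~\eqref{eqn:init}. In place of~\eqref{eqn:alpha}, it defines $\rho = \sup_{t \geq 0} \norm{I - \alpha(t)(H(t) + \beta I)}$ and requires
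\begin{align}
    \mu\rho < 1, \qquad 0 < \alpha(t) < \min\left\{ \frac{1}{\lambda_{\max}[H(t)] + \beta}, ~ \frac{\mu^t (1-\mu\rho)}{2l\,(1 - (\mu\rho)^{t+1})} \right\} \quad \text{for all } t \geq 0. \label{eqn:alpha_old}
\end{align}
The second entry of the minimum is at most $\mu^t/(2l)$, so~\eqref{eqn:alpha_old} implies~\eqref{eqn:alpha}.

Condition~\eqref{eqn:alpha} also holds for the constant step-size $\alpha(t) = 1/(2l)$. Indeed, $\lambda_{\max}[H(t)] \leq l$, while~\eqref{eqn:init} gives $\eta\beta < 1/2$ and hence $\beta < \lambda_{\min}[H^*] \leq l$.

\paragraph{The case of strong convexity:} For strongly convex $f$ and $\beta = 0$, \cite[Theorem~2]{cgc21} asserts superlinear convergence under~\eqref{eqn:init} and~\eqref{eqn:alpha_old}. Strong convexity implies Assumption~\ref{assump_4}, and~\eqref{eqn:alpha_old} with $\beta = 0$ implies $\alpha(t) \geq (1-\rho)/l > 0$. That result is therefore a special case of the next one, which is proved in Appendix~\ref{prf:thm2}.

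\begin{theorem} \label{thm:superlinear}
In the setting of Theorem~\ref{thm:conv}, suppose also that $\sum_{t} \alpha(t) = \infty$. Then there is a sequence $\epsilon_t \to 0$ such that
\begin{align*}
    \norm{x(t+1) - x^*} \leq (\eta\beta + \epsilon_t) \norm{x(t) - x^*} \quad \text{for all } t \geq 1.
\end{align*}
In particular, the convergence is superlinear when $\beta = 0$.
\end{theorem}

\section{Summary}
\label{sec:summary}

We have derived the local linear and superlinear convergence of the IPG method from the observation that, in a suitable norm, the pre-conditioner update averages errors instead of adding them. Two explicit iterations and one invariant rectangle replace the analysis of the whole history. From the third iteration on, the step-size needs only the usual bound by the reciprocal of the largest eigenvalue. As in~\cite{cgc21}, the guarantees are local and concern a synchronous network with exact derivatives.

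\newpage
\appendix
\section{Supplemental material}

\subsection{Proof of Theorem~\ref{thm:conv}}
\label{prf:thm1}

Let $z(t) = x(t) - x^*$ and $\Kt(t) = K(t) - K^*$. We measure these errors by
\begin{align*}
    a_t = \frac{\eta\gamma}{2} \norm{z(t)}, \qquad b_t = \max_{v \in V} \big\lVert \Kt(t) v \big\rVert, \qquad \text{where } V = \left\{ v \in \R^d : \norm{v} \leq l, ~ \norm{K^* v} \leq \tfrac54 \right\}.
\end{align*}
With $B = l \lVert \Kt(0) \rVert$, we have $b_0 \leq B$, and~\eqref{eqn:init} reads $a_0 + B + \eta\beta \leq \frac{1}{2\mu}$. In particular, $a_0 \leq \frac12$.

\paragraph{Step 1: The pre-conditioner.}
Substituting $I = (H^* + \beta I) K^*$ in~\eqref{eqn:k_update} gives
\begin{align*}
    \Kt(t+1) = \big(I - \alpha(t)(H(t) + \beta I)\big) \Kt(t) - \alpha(t) \big(H(t) - H^*\big) K^*.
\end{align*}
Here $\norm{H(t) - H^*} \leq 2a_t/\eta$ by Assumption~\ref{assump_3}, and the eigenvalues of the symmetric matrix $\alpha(t)(H(t) + \beta I)$ lie in $[0,1]$ by~\eqref{eqn:alpha}. Applying the identity to $v \in V$ and using $\norm{K^* v} \leq \eta l$, we get
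\begin{align}
    b_{t+1} \leq b_t + 2l\alpha(t)\, a_t. \label{eqn:add}
\end{align}
If $a_t \leq \frac{3}{16}$, then $\lambda_{\min}[H(t)] + \beta \geq \frac{1 - 2a_t}{\eta} \geq \frac{5}{8\eta}$, so those eigenvalues lie in $[s_t, 1]$, where $s_t = \frac{5\alpha(t)}{8\eta} \in [0,1]$. Using $\norm{K^* v} \leq \frac54$ this time, we get
\begin{align}
    b_{t+1} \leq (1 - s_t)\, b_t + s_t \cdot 4a_t \qquad \text{if } a_t \leq \tfrac{3}{16}. \label{eqn:average}
\end{align}

\paragraph{Step 2: The estimate.}
Write $z = z(t)$ and $g = \nabla f(x(t))$. By~\eqref{eqn:x_update},
\begin{align*}
    z(t+1) = (z - K^* g) - \Kt(t) g.
\end{align*}
Since $\nabla f(x^*) = 0$, we have $\norm{g} \leq l \norm{z}$, and Taylor's formula gives $\norm{g - H^* z} \leq \frac{\gamma}{2} \norm{z}^2$. The symmetric matrix $K^* H^* = I - \beta K^*$ has its eigenvalues in $[1 - \eta\beta, 1] \subseteq [0,1]$. Therefore
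\begin{align*}
    \norm{z - K^* g} \leq (a_t + \eta\beta) \norm{z}, \qquad \norm{K^* g} \leq (1 + a_t) \norm{z}.
\end{align*}
When $a_t \leq \frac14$, it follows that $g = \norm{z} v$ for some $v \in V$, and so
\begin{align}
    \norm{z(t+1)} \leq (a_t + b_t + \eta\beta) \norm{z(t)} \qquad \text{if } a_t \leq \tfrac14. \label{eqn:z}
\end{align}
For $t = 0$ the same bound holds unconditionally with $B$ in place of $b_0$, because $\lVert \Kt(0) g \rVert \leq B \norm{z}$.

\paragraph{Step 3: The invariant rectangle.}
At $t = 0$, the contraction factor from Step 2 is $a_0 + B + \eta\beta \leq \frac{1}{2\mu}$. Together with~\eqref{eqn:add} and $2l\alpha(0) \leq 1$, this gives
\begin{align*}
    a_1 \leq \frac{a_0}{2\mu} \leq \frac14, \qquad b_1 \leq B + a_0.
\end{align*}
At $t = 1$, the factor in~\eqref{eqn:z} is thus at most $\frac32 a_0 + B + \eta\beta \leq \frac{3}{4\mu}$, and~\eqref{eqn:add} with $2l\alpha(1) \leq \mu$ gives $b_2 \leq b_1 + \frac12 a_0$. Hence the bounds
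\begin{align}
    a_t \leq \tfrac38 a_0, \qquad b_t \leq B + \tfrac32 a_0 \label{eqn:box}
\end{align}
hold at $t = 2$. Whenever they hold, $a_t \leq \frac{3}{16}$ and the factor in~\eqref{eqn:z} is at most $\frac{15}{8} a_0 + B + \eta\beta \leq \frac{15}{16\mu}$. Then $a_{t+1} \leq a_t$, and~\eqref{eqn:average} gives $b_{t+1} \leq \max\{b_t, 4a_t\} \leq B + \frac32 a_0$. So~\eqref{eqn:box} holds for all $t \geq 2$. Every iteration therefore has a factor of at most $\frac{15}{16\mu}$, which is~\eqref{eqn:linear}. \qed

\subsection{Proof of Theorem~\ref{thm:superlinear}}
\label{prf:thm2}

By Theorem~\ref{thm:conv}, the sequence $a_t$ is non-increasing and tends to $0$. For $t \geq T \geq 2$, inequality~\eqref{eqn:average} gives
\begin{align*}
    b_{t+1} - 4a_T \leq (1 - s_t)(b_t - 4a_T).
\end{align*}
Since $s_t \in [0,1]$ and $\sum_t s_t = \infty$, we have $\prod_{t \geq T} (1 - s_t) = 0$, and hence $\limsup_t b_t \leq 4a_T$. Letting $T \to \infty$ shows that $b_t \to 0$. Now take $\epsilon_t = a_t + b_t$ in~\eqref{eqn:z}. \qed

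\subsection{Comparison with the original analysis}
\label{prf:comp}

This subsection supports the two comparisons made in Section~\ref{sub:contri}.

\paragraph{Decreasing step-sizes:}
Unrolling the one-step bound on the pre-conditioner in~\cite[Appendix~A.3, Step~1]{cgc21} yields
\begin{align*}
    \lVert \Kt(t+1) \rVert \leq \rho^{t+1} \lVert \Kt(0) \rVert + \eta\gamma \sum_{j=0}^{t} \rho^{t-j} \alpha(j) \norm{z(j)}.
\end{align*}
The inequality used there, and quoted in~\cite[Lemma~2]{cc24}, has $\alpha(t)$ in place of every $\alpha(j)$. This is what allows the bound on $\alpha(t)$ in~\eqref{eqn:alpha_old} to cancel the sum. The replacement is valid for non-decreasing step-sizes, but~\eqref{eqn:alpha_old} does not require monotonicity. By Theorem~\ref{thm:conv}, the original theorem is nevertheless true without this restriction.

\paragraph{Conditioning:}
We show that~\eqref{eqn:init} and~\eqref{eqn:alpha_old} together force $l < e\,\lambda_{\min}[H^*]$. Let $n = \lfloor 1/(1-\rho) \rfloor$, $t = n-1$, and $\sigma = \lambda_{\min}[H(t)] + \beta$. The definition of $\rho$ gives $\alpha(t)\sigma \geq 1 - \rho$. Since $1/\mu > \rho$, condition~\eqref{eqn:alpha_old} gives
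\begin{align*}
    1 > 2l\alpha(t) \sum_{j=0}^{t} \mu^{j-t} \rho^j \geq \frac{2l}{\sigma}\, n (1-\rho) \rho^{n-1} \geq \frac{2l}{\sigma} \left(\frac{n}{n+1}\right)^{n} > \frac{2l}{e\sigma}.
\end{align*}
The third inequality holds because $p \mapsto np(1-p)^{n-1}$ increases on $[0, \frac1n]$ and $\frac{1}{n+1} < 1-\rho \leq \frac1n$. On the other hand, Theorem~\ref{thm:conv} and~\eqref{eqn:init} give $a_t \leq a_0 \leq \frac12 - \eta\beta$, so
\begin{align*}
    \sigma \leq \frac{1 + 2a_t}{\eta} \leq \frac{2}{\eta} - 2\beta = 2\lambda_{\min}[H^*].
\end{align*}
Combining the two displays, $\lambda_{\max}[H^*] \leq l < e\,\lambda_{\min}[H^*]$. Condition~\eqref{eqn:alpha} imposes no such restriction, as the choice $\alpha(t) = 1/(2l)$ shows.

\end{document}
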